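# On Small Master Problems in Convex Nonsmooth MINLP

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting plane and outer approximation methods replace a convex MINLP problem by an MILP master problem built from linearizations. We ask how many black-box subgradient evaluations are needed to find a small master problem when one exists.

First, we construct problems with $m$ binary variables, and polynomially many continuous variables and linear constraints, for which two linearizations suffice but every method needs $\Omega(2^m/m^3)$ evaluations.

Second, we determine the trade-off between evaluations and cuts up to a logarithmic factor in the exponent. Consider problems with $m$ binary variables, $d$ variables in total and a Lipschitz constant at most $d^2$ times the tolerance, for which $k\ge d^3$ linearizations suffice. Let $M\ge k^3$ and $\log M\le\min\{\sqrt{d\log k},\,m/(2\log d)\}$. For large $d$, the number $Q$ of evaluations needed to finish with at most $M$ aggregated cuts satisfies
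$$\Omega(d\log k)\le \log Q\cdot\log M\le O(d\log d\,\log k).$$
Only evaluations and cuts are counted, not the remaining computation.

**Keywords:** Convex nonsmooth MINLP; Cut aggregation; Extended cutting plane algorithm; Oracle complexity; Outer approximation algorithm; Subgradient

## 1 Introduction

The Extended Cutting Plane (ECP) method [21] and the Outer Approximation (OA) method [6, 8] solve a convex Mixed-Integer NonLinear Programming (MINLP) problem by collecting cuts into a master problem. Eronen, Mäkelä and Westerlund [7] studied both methods for nonsmooth functions. They proved that ECP converges with arbitrary subgradients, showed that OA may cycle, and repaired OA for finitely generated subdifferentials by adding several cuts at a time. For later work on cycling and its remedies, see e.g. [19, 20].

Two questions arise from [7]. Its closing example shows that the choice of subgradients changes the number of iterations. How much can be lost by not knowing the best linearizations? The article also points to the common origin of ECP and bundle methods. In continuous optimization, aggregation lets a bundle method keep only two cuts [12]. What does it cost to keep the master problem small when some variables are integer?

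Known bounds do not answer these questions. With $m$ binary variables, $2^m$ linearizations may be necessary [11], and the worst-case number of evaluations is $2^m$ up to polynomial factors [2, 3]. The hard problems in these works have no small master problem at all. A bound relative to the best queries for the given instance is known for classifying points against a convex set in the plane [9]. The trade-offs between memory and evaluations in [14] concern continuous problems and are polynomial in size.

In this article we answer both questions in the black-box model.

- The loss can be nearly as large as possible. With polynomially many continuous variables and known linear constraints, two linearizations may suffice while almost complete enumeration is unavoidable (Theorem 4.1).
- The number of aggregated cuts and the number of evaluations obey the product law in the abstract, within the range stated there (Theorem 4.3). For instance, about $18\log^2d$ binary variables can make a master problem of $d^9$ cuts cost $2^{\Omega(d)}$ evaluations, although $d^3$ cuts suffice. The same problems can be solved with $d^{O(\log d)}$ evaluations if all cuts are kept.

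The method behind the upper bound solves continuous subproblems over convex hulls of sampled points. The idea of sampling a few points that happen to violate the same unknown inequality is taken from the learning algorithm of Patel and Vempala [18]. We replace their volume argument by a counting lemma, which applies to whichever cut the subproblem returns.

Section 2 defines the problem and the model. Section 3 presents the method and Section 4 the lower bounds. An example is given in Section 5, and Section 6 concludes.

## 2 The optimization problem

We consider the problem
$$\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad z=(x,y)\in L. \tag{P}$$
Here $L$ consists of the points of $[0,1]^n\times\{0,\dots,R\}^m$ that satisfy a given system of linear inequalities. The problem is *binary* if $R=1$. The functions $f,g:\mathbb R^{n+m}\to\mathbb R$ are convex and $K$-Lipschitz in the Euclidean norm. Several constraints are represented by their maximum.

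Let $f^*$ be the optimal value, with $f^*=\infty$ if (P) is infeasible. Logarithms are to base two. For a tolerance $\epsilon>0$ we write
$$d=m+n,\qquad Z=[0,1]^n\times[0,R]^m,\qquad \Gamma=\log\bigl(2+KR\sqrt d/\epsilon\bigr).$$

The *known data* are $L$, $K$, $\epsilon$ and bounds $\mu_{\min}\le f\le\mu_{\max}$ on $L$ with $\mu_{\max}-\mu_{\min}\le2KR\sqrt d$. The functions are accessible only through *evaluations*. An evaluation at any point of $\mathbb R^d$ returns the values of $f$ and $g$ and one subgradient of each, chosen by a rule unknown to the method.

A *method* is any randomized algorithm in this model. It *solves* (P) if it correctly declares infeasibility, or returns $z\in L$ with $g(z)\le3\epsilon$ and $f(z)\le f^*+3\epsilon$.

As in ECP, we put $\tilde g(z,\mu)=\max\{f(z)-\mu,\,g(z)\}$. A *linearization* is a function of one of the forms
$$f(\bar z)+\xi^T(z-\bar z)-\mu,\quad \xi\in\partial f(\bar z),\qquad\text{or}\qquad g(\bar z)+\xi^T(z-\bar z),\quad \xi\in\partial g(\bar z).$$
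An *aggregated cut* is a convex combination of linearizations that the method has received. Such a cut lies below $\tilde g$, is $K$-Lipschitz in $z$ and is nonincreasing in $\mu$. The *master problem* of a family $\mathcal F$ of cuts is
$$\min\ \mu\quad\text{s.t.}\quad l(z,\mu)\le0\ \ (l\in\mathcal F),\quad z\in L,\quad \mu_{\min}\le\mu\le\mu_{\max}.$$

**Definition 2.1.** A method *certifies (P) with $M$ cuts* if it returns at most $M$ aggregated cuts such that one of the following holds.

1. Their master problem is infeasible.
2. The method also returns $z\in L$ with $g(z)\le3\epsilon$, and $f(z)$ exceeds the optimal value of their master problem by at most $3\epsilon$.

**Definition 2.2.** Let $\mu^*=\min\{f^*,\mu_{\max}\}$. Linearizations $l_1,\dots,l_k$ are *sufficient* if
$$\max_j l_j(z,\mu)\le\epsilon\quad\Longrightarrow\quad\tilde g(z,\mu)\le2\epsilon$$
for all $z\in L$ and $\mu_{\min}\le\mu\le\mu^*$.

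Thus ECP with tolerance $2\epsilon$ would stop at once if it were given a sufficient family. A finite sufficient family always exists, as one sees by linearizing on a fine net of $Z$.

**Lemma 2.1.** If $h$ is affine and $h\le g$ on $Z$, then some linearization of $g$ is at least $h$ on $Z$.

**Proof:** Let $\bar z$ minimize $g-h$ on $Z$. There is $\xi\in\partial g(\bar z)$ with $(\xi-\nabla h)^T(z-\bar z)\ge0$ for all $z\in Z$. Hence
$$g(\bar z)+\xi^T(z-\bar z)\ge h(\bar z)+\nabla h^T(z-\bar z)=h(z).\qquad\square$$

The next lemma is a standard accuracy certificate, see e.g. [16].

**Lemma 2.2.** Let $C\subseteq Z$ be a nonempty polytope of dimension less than $t$, and let $\lambda\in\mathbb R$. With $O(t\Gamma)$ evaluations one can find $\bar z\in C$ and an aggregated cut $l$ such that
$$\min_{z\in C}l(z,\lambda)\ge\tilde g(\bar z,\lambda)-\epsilon/2 .$$

**Proof:** The case of a single point is trivial. Otherwise apply the center of gravity method to $\tilde g(\cdot,\lambda)$ on $C$. For a convex function whose values on $C$ differ by at most $V$, the best of $N$ iterates is within $V(1-1/e)^{N/\dim C}$ of the minimum [4, Theorem 2.1].

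Let $\hat g$ be the maximum of the linearizations used, at $\mu=\lambda$. The run is also a valid run for $\hat g$, for which $V\le KR\sqrt d$. After $O(t\Gamma)$ steps the best iterate $\bar z$ therefore satisfies $\tilde g(\bar z,\lambda)\le\min_C\hat g+\epsilon/2$. By the minimax theorem, some convex combination of the linearizations has the same minimum on $C$ as $\hat g$. □

No constraint qualification and no particular choice of subgradients is needed here.

## 3 A method with a bounded number of cuts

The method has two integer parameters: a bound $k$ on the size of a sufficient family, and a sample size $t\ge1$. Put
$$U=\lceil8K\sqrt d/\epsilon\rceil,\qquad B=m\log(tR+1)+n\log(tU+1),\qquad \gamma=\frac{2^{-B/t}}{8t}.$$

Round the continuous coordinates of each point of $L$ down to multiples of $1/U$, and let $G$ be the resulting finite set. Rounding changes a $K$-Lipschitz function by at most $\epsilon/8$. For each $z\in G$ fix a point $\hat z\in L$ that rounds to $z$. A sum of $t$ points of $G$ takes at most $2^B$ values, and $|G|\le2^B$.

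The following lemma shows that a cut through a few random points must remove many other points. Its proof combines Chow's uniqueness argument for threshold functions [5] with double sampling [10].

**Lemma 3.1.** Let $z^1,\dots,z^t$ be independent samples from a probability distribution $\pi$ on $G$. With probability at least $1/2$, every affine function that is positive at all $t$ samples is positive on a set of $\pi$-measure greater than $\gamma$.

**Proof:** Let $E$ be the event that the assertion fails. Extend the sample to
$$N=t+\lfloor1/(2\gamma)\rfloor\ge1/(2\gamma)$$
independent points. Call a $t$-element set $I\subseteq\{1,\dots,N\}$ *separable* if some affine function is positive at $z^i$ exactly for $i\in I$.

Suppose that $E$ occurs, and fix a function witnessing it. This function is nonpositive at all the new points with probability at least $1-(N-t)\gamma\ge1/2$. Hence
$$\Pr(E)\le2\Pr(\{1,\dots,t\}\text{ is separable}).$$

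Let $a$ separate $I$, and let $I'\ne I$ have $t$ elements. Then
$$\sum_{i\in I}a(z^i)-\sum_{i\in I'}a(z^i)=\sum_{i\in I\setminus I'}a(z^i)-\sum_{i\in I'\setminus I}a(z^i)>0 .$$
Since $|I|=|I'|$, it follows that $\sum_{i\in I}z^i\ne\sum_{i\in I'}z^i$. So there are at most $2^B$ separable sets. All $t$-element sets are equally likely to be separable, and therefore
$$\Pr(E)\le\frac{2\cdot2^B}{\binom Nt}\le2\cdot2^B(2t\gamma)^t=2\cdot4^{-t}\le\frac12 .\qquad\square$$

The objective is handled by testing the levels
$$\lambda_j=\mu_{\min}+j\epsilon/8,\qquad j=0,\dots,J,\qquad J=\lceil8(\mu_{\max}-\mu_{\min})/\epsilon\rceil .$$
Put
$$N_0=\lceil\log(J+2)\rceil=O(\Gamma),\qquad M=\bigl\lceil2(k+1)\gamma^{-1}\ln(4N_02^B)\bigr\rceil .$$
A cut $l$ is said to *remove* $z\in G$ at level $\lambda$ if $l(z,\lambda)>\epsilon/4$.

**Algorithm 3.1** (test of the level $\lambda$).

**Step 0.** Set $S=G$ and $\mathcal F=\emptyset$.

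**Step 1.** If $S=\emptyset$, return $\mathcal F$. Otherwise, if $M$ rounds have been completed, stop with a time-out.

**Step 2.** Make $2(k+1)^t$ independent trials. In each trial, draw $z^1,\dots,z^t$ independently and uniformly from $S$. If $\tilde g(\hat z^1,\lambda)\le2\epsilon$, return the point $\hat z^1$. Otherwise compute a cut by Lemma 2.2 on $\operatorname{conv}\{z^1,\dots,z^t\}$.

**Step 3.** Among these cuts, choose one that removes the most points of $S$. Add it to $\mathcal F$, delete those points from $S$, and go to Step 1.

If $\mathcal F$ is returned, then every $z\in L$ has $l(z,\lambda)>\epsilon/4-\epsilon/8>0$ for some $l\in\mathcal F$. The master problem of $\mathcal F$ then has no feasible point with $\mu\le\lambda$, and $f^*>\lambda$.

**Lemma 3.2.** Suppose that $k$ linearizations are sufficient and that $\mu_{\min}\le\lambda\le\mu^*+\epsilon/8$. Then Algorithm 3.1 times out with probability at most $1/(4N_0)$.

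**Proof:** Let $l_1,\dots,l_k$ be sufficient, and put $\mu=\min\{\lambda,\mu^*\}$. By Definition 2.2, we can partition $G$ into classes $G_0,\dots,G_k$ such that $\tilde g(\hat z,\mu)\le2\epsilon$ for $z\in G_0$, and $l_j(\hat z,\mu)>\epsilon$ for $z\in G_j$, $j\ge1$. Consequently
$$\tilde g(\hat z,\lambda)\le2\epsilon\quad(z\in G_0),\qquad l_j(z,\lambda)>3\epsilon/4\quad(z\in G_j,\ j\ge1).$$

In a given round, choose a class $G_j$ containing at least $|S|/(k+1)$ points of $S$. A trial draws all its points from this class with probability at least $(k+1)^{-t}$. Condition on this event.

If $j=0$, a point is returned. If $j\ge1$, then $\tilde g(\cdot,\lambda)>3\epsilon/4$ on the convex hull of the sample, so the cut of Lemma 2.2 removes all $t$ points. Apply Lemma 3.1 to the uniform distribution on $S\cap G_j$. With probability at least $1/2$, the cut removes at least $\gamma|S|/(k+1)$ points of $S$.

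Thus, with probability at least $1-1/e>1/2$, the round either returns a point or removes that many points. Let $X_i$ be $|S|$ after $i$ rounds, with $X_i=0$ once a point or a family has been returned. Then
$$\mathbb E X_M\le\Bigl(1-\frac{\gamma}{2(k+1)}\Bigr)^M2^B\le\frac1{4N_0}.$$
A time-out requires $X_M\ge1$, so the claim follows from Markov's inequality. □

The complete method is a bisection. Start with $p=-1$ and $q=J+1$. While $q-p>1$, test the level with index $j=\lfloor(p+q)/2\rfloor$. Set $p=j$ if a family of cuts is returned, and $q=j$ otherwise.

**Theorem 3.1.** Suppose that $k$ linearizations are sufficient for (P). For every $t\ge1$, with probability at least $3/4$, the method certifies (P) with
$$M=O\bigl(kt(B+\Gamma)\,2^{B/t}\bigr)$$
cuts. It uses $O\bigl(t\Gamma^2M(k+1)^t\bigr)$ evaluations and never returns a wrong answer.

**Proof:** At most $N_0$ levels are tested, so the bound on evaluations follows from Lemma 2.2. Let $\mathcal F$ be the family returned at the final value of $p$, with $\mathcal F=\emptyset$ if $p=-1$.

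If $p=J$, the master problem of $\mathcal F$ is infeasible. Otherwise $q=p+1\le J$, and $\lambda_q\le\mu^*+\epsilon/8$. By Lemma 3.2, with probability at least $3/4$ no tested level satisfying this inequality times out. The test of $\lambda_q$ has then returned $z\in L$ with
$$g(z)\le2\epsilon,\qquad f(z)\le\lambda_q+2\epsilon .$$
The master problem of $\mathcal F$ has no feasible point with $\mu\le\lambda_q-\epsilon/8$, so Definition 2.1 is satisfied. If the test of $\lambda_q$ timed out, the method reports failure. □

For comparison, a level of a binary problem can be tested by applying Lemma 2.2 to each integer assignment separately. This gives either a point with $\tilde g\le2\epsilon$ or one excluding cut per assignment. Hence every binary problem can be certified with
$$2^m\text{ cuts and }O\bigl(2^m(n+1)\Gamma^2\bigr)\text{ evaluations}. \tag{1}$$
For $m=0$ this is one cut and polynomially many evaluations.

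## 4 Lower bounds

In this section $f=0$, $\mu_{\min}=\mu_{\max}=0$, and $L$ is finite. The methods have unlimited memory and computing power. Only the evaluations and the cuts in the final certificate are counted.

For $0<\alpha\le1$, let
$$C_\alpha=\Bigl\{\sum_{z\in L}\omega(z)z\ \Big|\ \sum_{z\in L}\omega(z)=1,\ \ 0\le\omega(z)\le\frac1{\alpha|L|}\Bigr\}.$$
This polytope is a zonoid trimmed region of $L$ [13]. It contains the average of any set of at least $\alpha|L|$ points of $L$. Therefore, for every affine function $a$,
$$a\le0\text{ on }C_\alpha\quad\Longrightarrow\quad|\{z\in L\mid a(z)>0\}|<\alpha|L|. \tag{2}$$

We shall hide a few strong cuts behind the distance function of $C_\alpha$, all of whose cuts are weak by (2).

**Lemma 4.1.** Let $h$ be a random function that is the maximum of $k$ affine functions with gradients of norm at most $K$. Assume the following.

- (i) For each fixed $z\in C_\alpha$, $\Pr(h(z)>0)\le\beta$.
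- (ii) With probability at least $15/16$, $h>3\epsilon$ on all of $L$.

Then the following statements hold. In both, the problem obtained has the given known data and a sufficient family of $k$ linearizations.

- (a) Suppose that a method solves every problem with these known data with probability at least $3/4$. On some problem it makes more than $1/(8(\alpha+\beta))$ evaluations with probability at least $1/3$.
- (b) For every method there is a problem on which it certifies with at most $1/\alpha$ cuts within $1/(8\beta)$ evaluations with probability less than $1/4$.

**Proof:** Put
$$g_0=K\operatorname{dist}(\cdot,C_\alpha),\qquad g_h=\max\{g_0,h\}.$$
Call $h$ *good* if $h>3\epsilon$ on $L$. For good $h$, the problem with constraint $g_h$ has no point with $g_h\le3\epsilon$. Lemma 2.1, applied to the pieces of $h$, gives a sufficient family of $k$ linearizations.

Let $p(z)$ be the projection of $z$ onto $C_\alpha$. For $g_0$, let the evaluation at $z$ return the subgradient $K(z-p(z))/\|z-p(z)\|$, or $0$ if $z\in C_\alpha$. Denote the resulting linearization by $a_z$. It is nonpositive on $C_\alpha$.

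If $h(p(z))\le0$, then $h(z)\le K\|z-p(z)\|=g_0(z)$. In that case the answer for $g_0$ is also a valid answer for $g_h$, and we let the evaluation of $g_h$ return it.

Fix the random choices of the method, and run it on $g_0$ for at most $Q$ evaluations. The evaluation points do not depend on $h$. By (i), the run on $g_h$ differs from this run with probability at most $Q\beta$.

(b) Take $Q=1/(8\beta)$. In the run on $g_0$, every aggregated cut at $\mu=0$ is nonpositive on $C_\alpha$. By (2), a family of at most $1/\alpha$ such cuts leaves the master problem feasible. For good $h$, however, a certificate must have an infeasible master problem. So the probability that $h$ is good and the method succeeds is at most $1/8$. For some good $h$, the probability of success is at most $2/15$.

(a) Take $Q=1/(8(\alpha+\beta))$. Choose $z^*$ uniformly from $L$, and put
$$g^*=K\operatorname{dist}\bigl(\cdot,\operatorname{conv}(C_\alpha\cup\{z^*\})\bigr).$$
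If $a_z(z^*)\le0$, then $a_z\le g^*\le g_0$, with equality at $z$. The answer for $g_0$ is then valid for $g^*$, and we let the evaluation of $g^*$ return it. By (2), the runs on $g_0$ and $g^*$ differ with probability at most $Q\alpha$.

The problem with constraint $g^*$ is feasible, so it is declared infeasible with probability at most $1/4$. Hence the problem with constraint $g_h$ is declared infeasible within $Q$ evaluations with probability at most
$$1/4+Q\alpha+Q\beta=3/8 .$$
For some good $h$ this probability is at most $2/5$. On that problem the method must declare infeasibility with probability at least $3/4$, and $3/4-2/5>1/3$. □

### 4.1 Two linearizations

**Theorem 4.1.** Let $m$ and $T$ be integers with $2\le m\le T$ and $800mT^2\le2^m$. There are known data for binary problems with $m$ binary variables, $O(m^7T^8)$ continuous variables and linear constraints, $K=3$ and $1/\epsilon=O(m^{3/2}T^2)$, such that the following hold.

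- (a) Every method that solves all problems with these data with probability at least $3/4$ makes more than $2^m/(12800mT^2)$ evaluations, with probability at least $1/3$, on some problem for which two linearizations are sufficient.
- (b) For every method there is a problem for which two linearizations are sufficient, but on which the method certifies with at most $2^m/(800mT^2)$ cuts within $e^T/16$ evaluations with probability less than $1/4$.

**Proof:** Put $\rho=1/(800mT^2)$ and $\alpha=2^{-m}/\rho\le1$. Let $D$ be the least odd integer with $D\ge2(m+2)/\rho^2$.

By Hoeffding's inequality and a union bound, there are $a_1,\dots,a_D\in\{0,1\}^m$ such that
$$\Bigl|\frac1D\sum_{i=1}^D(-1)^{a_i^Tv}\Bigr|\le\rho\qquad\text{for all }v\in\{0,1\}^m\setminus\{0\}.$$
Such a family is a small-bias set [15]. The unit vectors $\phi_y=D^{-1/2}\bigl((-1)^{a_i^Ty}\bigr)_{i=1}^D$ then satisfy $|\phi_y^T\phi_{y'}|\le\rho$ for $y\ne y'$.

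*The set $L$.* For binary $u$ and $v$, the inequalities
$$|u-v|\le x\le\min\{u+v,\ 2-u-v\}$$
force $x=u+v\bmod2$. A chain of $m$ such continuous variables therefore computes any prescribed parity of $y$.

Introduce one chain for each $a_i$, and one for each $a_i+a_j$ with $i<j$. Denote their last variables by $x_i$ and $x_{ij}$. This uses at most $mD^2$ continuous variables and $4mD^2$ inequalities. The set $L$ has exactly one point for each $y\in\{0,1\}^m$, and at this point
$$1-2x_i=(-1)^{a_i^Ty},\qquad 1-2x_{ij}=(-1)^{(a_i+a_j)^Ty}.$$

*The hidden cuts.* Let $w$ be uniform on $\{-1,1\}^D$ and put $\theta=1/(6\sqrt m)$. Define $h=\max\{h_+,h_-\}$, where
$$h_\pm(z)=\pm\frac1{\sqrt D}\sum_iw_i(1-2x_i)-\theta\Bigl(1+\frac2D\sum_{i<j}w_iw_j(1-2x_{ij})\Bigr).$$
The squared norms of the gradients are at most $4+8\theta^2\le9$. Writing $\sigma_y=w^T\phi_y$, we have
$$h_\pm=\pm\sigma_y-\theta\sigma_y^2\qquad\text{on }L.$$

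*Condition (ii).* Since $D$ is odd, $|\sigma_y|\ge D^{-1/2}$ for all $y$. By Hoeffding's inequality, $|\sigma_y|\le3\sqrt m$ holds for all $y$ with probability at least $1-2^{m+1}e^{-9m/2}\ge15/16$. In that case
$$h=|\sigma_y|\bigl(1-\theta|\sigma_y|\bigr)\ge\frac1{2\sqrt D}\qquad\text{on }L.$$
So (ii) holds with $\epsilon=1/(8\sqrt D)$.

*Condition (i).* A point $z\in C_\alpha$ is a convex combination of the points of $L$ with weights $\omega_y\le\rho$. Put
$$\bar\phi=\sum_y\omega_y\phi_y,\qquad \Sigma=\sum_y\omega_y\phi_y\phi_y^T .$$
The trace of $\Sigma$ is one, and so
$$F_\pm(w):=h_\pm(z)+\theta=\pm w^T\bar\phi-2\theta\sum_{i<j}\Sigma_{ij}w_iw_j .$$
Both $\|\bar\phi\|^2$ and $\sum_{i,j}\Sigma_{ij}^2$ are at most
$$\sum_{y,y'}\omega_y\omega_{y'}|\phi_y^T\phi_{y'}|\le2\rho .$$
Hence $\mathbb EF_\pm^2\le2\rho(1+2\theta^2)\le3\rho$.

A polynomial $F$ of degree at most two in independent uniform signs satisfies
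$$\Pr\bigl(|F|>\tau(\mathbb EF^2)^{1/2}\bigr)\le e^{-\tau/e}\qquad\text{for }\tau\ge2e$$
[17, Theorem 9.23]. Take $\tau=eT$. Since $108e^2<800$, we have $eT\sqrt{3\rho}\le\theta$. Thus $\Pr(h_\pm(z)>0)\le e^{-T}$, and (i) holds with $\beta=2e^{-T}\le\alpha$.

Both claims now follow from Lemma 4.1. □

With $T=m$, part (a) gives the bound $\Omega(2^m/m^3)$, which matches the enumeration (1) up to a polynomial factor. With $T=m^2$, part (b) shows that using $800m^5$ times fewer cuts than enumeration can raise the number of evaluations to $e^{m^2}/16$.

### 4.2 The trade-off between cuts and evaluations

The next construction is a set covering problem. Its analysis is related to the lower bound for set disjointness under product distributions [1].

**Theorem 4.2.** Let $d=m+n\ge2$, and let $s$ and $k$ be integers with $1\le s\le m/\log d$ and $k\ge(m+3)^2$. There are known data for binary problems, with $K=\sqrt d$ and $\epsilon=1/(8d)$, for which both conclusions of Lemma 4.1 hold with
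$$\alpha=2^{-s},\qquad\beta=k^{\,1-d/(32s)}.$$
In particular, certifying with $2^s$ cuts can require more than $\frac18k^{\,d/(32s)-1}$ evaluations although $k$ linearizations are sufficient.

**Proof:** Let $r$ be the largest power of two with $sr\le\max\{m,n\}$. Then $r>d/(4s)$. We use variables $v_{bi}\in[0,1]$, for $b=1,\dots,s$ and $i=1,\dots,r$, subject to $\sum_iv_{bi}=1$ for every $b$.

If $m\ge n$, these variables are binary. Otherwise they are continuous. In the latter case we give each block $b$ a vector $y_b$ of $\log r$ binary variables, which is possible since $s\log r\le m$, and we require
$$\sum_iv_{bi}c_i=y_b,$$
where $c_1,\dots,c_r$ are the vertices of $[0,1]^{\log r}$. This again forces each block to be a unit vector. All unused variables are fixed to zero.

In both cases the points of $L$ correspond to the words $u\in\{1,\dots,r\}^s$, with $v_{bi}=1$ exactly when $u_b=i$. Moreover $|L|\le2^m$.

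Define $\eta\in(0,1)$ by $(1-\eta)^s=k^{-1/2}$. Form a random set $I$ by including each pair $(b,i)$ independently with probability $\eta$. Let $h$ be the maximum of $k$ independent copies of
$$h_I(z)=\frac1{2d}-\sum_{(b,i)\in I}v_{bi}.$$
The gradients have norm at most $\sqrt d$.

*Condition (ii).* At a given point of $L$, we have $h_I=1/(2d)>3\epsilon$ with probability $k^{-1/2}$. The probability that $h\le3\epsilon$ somewhere on $L$ is therefore at most
$$2^me^{-\sqrt k}\le e^{-3}<1/16 .$$

*Condition (i).* Let $z\in C_\alpha$ have weights $\omega$, viewed as a distribution on words. The coordinate $v_{bi}$ of $z$ is the $\omega$-probability that $u_b=i$. Put
$$A_b=\{i\mid v_{bi}\ge1/(2d)\}.$$
The words outside $A_1\times\dots\times A_s$ have total weight at most $sr/(2d)\le1/2$. Every word has weight at most $2^sr^{-s}$, so
$$\prod_{b=1}^s\frac{|A_b|}r\ge2^{-s-1}\ge4^{-s}.$$
The inequality of arithmetic and geometric means gives $\sum_b|A_b|\ge sr/4$.

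If $h_I(z)>0$, then $I$ contains no pair $(b,i)$ with $i\in A_b$. This has probability at most $(1-\eta)^{sr/4}=k^{-r/8}$. A union bound over the $k$ copies proves (i). □

Combining Theorems 3.1 and 4.2 gives the trade-off.

**Theorem 4.3.** There are absolute constants $c_1,c_2>0$ such that the following holds for all sufficiently large $d=m+n$. Let
$$k\ge d^3,\qquad M\ge k^3,\qquad\log M\le\min\Bigl\{\sqrt{d\log k},\ \frac m{2\log d}\Bigr\}.$$
Consider the binary problems with $K/\epsilon\le d^2$ for which $k$ linearizations are sufficient. Let $Q$ be the least number such that some method certifies each of them with $M$ cuts, within $Q$ evaluations, with probability at least $3/4$. Then
$$c_1\,\frac{d\log k}{\log M}\ \le\ \log Q\ \le\ c_2\,\frac{d\log d\,\log k}{\log M}.$$

**Proof:** For the lower bound take $s=\lceil\log M\rceil\le2\log M$. Then $s\log d\le m$, and the problems of Theorem 4.2 have $K/\epsilon=8d^{3/2}\le d^2$. Since $d/s\ge\log d$ is large,
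$$\log Q\ge\Bigl(\frac d{32s}-1\Bigr)\log k-3\ge\frac{d\log k}{128\log M}-3 .$$

For the upper bound take $t=\lceil15d\log d/\log M\rceil$. As $\log M\ge9\log d$, we have $t\le2d$. For large $d$ it follows that $B\le5d\log d$ and $\Gamma=O(\log d)$. Thus $2^{B/t}\le M^{1/3}$, and the number of cuts in Theorem 3.1 is
$$O(kd^2\log d)\,M^{1/3}\le k^2M^{1/3}\le M .$$
The logarithm of the number of evaluations is at most $\log M+t\log(k+1)+O(\log d)$. This has the required size, because $\log M\le d\log k/\log M$. □

For $k=d^3$, $M=k^3$ and $m=\lceil18\log^2d\rceil$, the theorem gives $Q=2^{\Omega(d)}$. On the other hand, (1) needs only $d^{O(\log d)}$ evaluations. This is the example mentioned in the introduction.

The same results show how continuous variables affect the problem when the number of cuts is unrestricted. Let $k=d^3$, $K/\epsilon\le d^2$ and $m\ge\log d$. Theorem 3.1 with $t=\lceil\sqrt d\rceil$ uses $2^{O(\sqrt d\log d)}$ evaluations. Conclusion (a) of Theorem 4.2, with $s=\lfloor\min\{\sqrt d,\,m/\log d\}\rfloor$, gives the lower bound $\Omega(2^s)$. Up to logarithmic factors, the advantage over enumeration therefore disappears at $n=m^2$.

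## 5 An example problem

A small example shows why the method works with convex hulls of several points. Let $m\ge2$, $n=0$, $f=0$ and $L=\{0,1\}^m$. Write $v_i=2y_i-1$ and consider the constraint
$$g=\max\Bigl\{\sum_{i=1}^m|v_i|-m+1,\ \ |v_1|-\frac12\Bigr\}\le0 .$$
The problem is infeasible, although its continuous relaxation is feasible.

At every integer point $\bar v$, the function $g$ has the value $1$ and is differentiable. Its linearization there is $\bar v^Tv-m+1$, which is at most $-1$ at every other integer point. So ECP, OA and the modified OA method of [7] all need $2^m$ cuts.

Now take $t=2$, and two different integer points with $v_1=1$. At their midpoint the first term of $g$ is nonpositive and the second equals $1/2$. The first evaluation in Lemma 2.2 therefore gives the cut $v_1-\frac12\le0$, which is constant on the segment and removes half of $L$. A pair with $v_1=-1$ gives $-v_1-\frac12\le0$. These two cuts make the master problem infeasible.

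In this example almost every pair with equal first coordinates exposes a strong cut. In Theorem 4.1, the strong cuts are exposed at any fixed evaluation point only with probability at most $2e^{-T}$.

## 6 Conclusions

We have studied the cost of finding a small master problem for convex nonsmooth MINLP with black-box subgradients. With polynomially many continuous variables and known linear constraints, the best choice of linearizations may use two cuts while every method needs nearly $2^m$ evaluations. In the range of Theorem 4.3, the product of the logarithms of the numbers of cuts and evaluations is $(m+n)\log k$, up to a factor $O(\log(m+n))$. Cut aggregation, which is inexpensive in continuous optimization, can thus have an exponential price once binary variables are present.

Two limitations remain. The logarithmic gap in Theorem 4.3 is not closed, and at very small tolerances the exponent in Theorem 3.1 grows with $n\log(1/\epsilon)$. Also, Algorithm 3.1 samples from and counts the grid points that satisfy its current cuts, and we make no claim about the running time of these steps.
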